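# Exact Asymptotics of Spectral Clustering on High-Dimensional Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor ($k$-NN) graph is the standard input to spectral clustering, but the accuracy of the method on this graph has not been known in high dimensions, even for a mixture of two Gaussians. Every edge depends on the whole sample through a ranking, and a vanishing fraction of the points, the hubs, receive almost all the edges. We solve the problem for Gaussian mixtures with any common covariance of large effective dimension, with $k$ bounded or slowly growing. We find the limits of the leading eigenvalues and show that the embedding of a typical point is asymptotically a linear image of the label counts among its neighbors. For two balanced classes, unsupervised spectral clustering therefore has the same error as the supervised $k$-NN classifier. No method based on the graph does better, and there is no detectability threshold. By contrast, we prove that in very high dimensions the hub-free cosine graph does have such a threshold.

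## 1 Introduction

Spectral clustering turns a point cloud into a graph and reads the clusters from the leading eigenvectors of a normalized adjacency matrix. The usual graph joins each point to its $k$ nearest neighbors, with $k$ a small constant or of order $\log n$ (von Luxburg, 2007). The points are often images, documents, or expression profiles, whose dimension is comparable to the sample size $n$ or larger. We ask what the eigenvectors of the $k$-NN graph compute in this setting, and how many points they misclassify.

Two lines of work come close to this question. In fixed dimension, the cuts and spectra of $k$-NN graphs have continuum limits; see, e.g., Maier et al. (2013) and Calder and García Trillos (2022). These results need neighbor distances to shrink, which fails in high dimensions. The second line treats high-dimensional matrices whose $(i,j)$ entry is a function of the two points alone. It includes smooth kernels (El Karoui, 2010; Couillet and Benaych-Georges, 2016), sparsified Gram matrices (Liao et al., 2021), and graphs of thresholded inner products (Li and Schramm, 2023). The sharp results in this line show a phase transition, below which the leading eigenvectors are uninformative. To our knowledge, neither the limiting error nor the existence of a transition has been determined for the $k$-NN graph.

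This graph has a special feature. In high dimensions, most points are nobody's neighbor, while a few *hubs* occur in very many neighbor lists (Newman et al., 1983; Radovanović et al., 2010). Hubs are commonly treated as a defect to be removed (Schnitzer et al., 2012), although Tomašev et al. (2014) found empirically that they are useful cluster prototypes.

We show that hubs eliminate the phase transition. Consider the balanced mixture of $N(\pm\mu,\mathbf I_p)$, let $k\to\infty$ slowly, and suppose that

$$
\frac{4k\|\mu\|^4\log n}{3p}\to s. \tag{1}
$$

Then the error of spectral clustering tends to $\Phi(-\sqrt s)$, where $\Phi$ is the standard normal distribution function. This is below $1/2$ for *every* $s>0$.

Our contributions are threefold. First, we obtain the leading eigenvalues and eigenvectors for any fixed number of classes, allowing bounded $k$. Second, we prove a matching lower bound for all methods that see only the graph. Third, we show that the hubs and the symmetric degree normalization are both essential. The mechanism is related to the low detection threshold of unbalanced bipartite block models (Florescu and Perkins, 2016). There the bipartite structure and independent edges are assumed, whereas here we must derive a substitute for them from the geometry.

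Section 2 gives the model and Section 3 the main results. Section 4 outlines the method, Section 5 gives two applications, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model setting

Fix $K\ge2$ and a probability vector $w=(w_1,\dots,w_K)$ with positive entries. We observe

$$
x_i=\mu_{y_i}+z_i,\qquad i\in[n]:=\{1,\dots,n\},
$$

where the labels $y_i\sim w$ and the noise vectors $z_i\sim N(0,\boldsymbol\Sigma)$ are all independent. The means, the covariance, and the ambient dimension may depend on $n$. The *effective dimension* is $p:=\operatorname{tr}(\boldsymbol\Sigma^2)/\|\boldsymbol\Sigma\|^2$.

**Definition 1.** Let $N(i)$ index the $k$ other points nearest to $x_i$ in Euclidean distance. The lists $N(i)$ form the *directed $k$-NN graph*. Set $A_{ij}=1$ if $j\in N(i)$ or $i\in N(j)$, and $A_{ij}=0$ otherwise. For $\tau\ge0$, put

$$
\kappa:=k+\tau,\qquad D_i:=\tau+\sum_jA_{ij},\qquad \mathbf D:=\operatorname{diag}(D_i),\qquad \mathbf X:=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}.
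$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf X$, with orthonormal eigenvectors $u_1,u_2,\dots$. The *spectral embedding* is

$$
Z_i:=\sqrt{2n\kappa/D_i}\,\big(u_2(i),\dots,u_K(i)\big)^T .
$$

The choice $\tau=0$ gives ordinary normalized spectral clustering, and $\tau>0$ gives its regularized version (Qin and Rohe, 2013). The *error* of a clustering is its fraction of wrong labels, minimized over permutations of the classes.

Limits are taken as $n\to\infty$, and w.h.p. means with probability tending to one. Constants $c,C>0$ may change from line to line. We write $a\asymp b$ if $c\le a/b\le C$, and $\bar\Phi:=1-\Phi$. Error terms for vectors and matrices refer to the Euclidean and operator norms.

## 3 Spectral embeddings as neighbor votes

### 3.1 Technical conditions and preparation

Define the rescaled separations and a $K\times K$ stochastic matrix $\mathbf Q$ by

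$$
\beta_{ab}:=\sqrt{\frac{\log n}{3\operatorname{tr}(\boldsymbol\Sigma^2)}}\,\|\mu_a-\mu_b\|^2,\qquad
Q_{ab}:=\frac{w_be^{-\beta_{ab}}}{\sum_{b'}w_{b'}e^{-\beta_{ab'}}}.
$$

We will see that $Q_{ab}$ is the asymptotic chance that a neighbor of a class-$a$ point has class $b$. Put $\beta:=\max_{a,b}\beta_{ab}$ and $q_b:=\sum_aw_aQ_{ab}$.

Let $1=\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $(\sqrt{w_a}\,Q_{ab}/\sqrt{q_b})_{a,b}$, and set $\sigma_{K+1}:=0$. Write its orthonormal right singular vectors as $(\sqrt{q_b}\,\phi_r(b))_b$, with $\phi_1\equiv1$, and let $\phi:=(\phi_2,\dots,\phi_K)^T$.

**Assumption 1.** For some constants $c_0,C_0>0$:

- (i) (Sparsity and dimension) $k\ge2$ and $\log(k\log n)=o(\log\min\{n,p\})$.
- (ii) (Overlap) $\beta\le C_0$.
- (iii) (Degrees) $\kappa\ge9$ and $\tau\le C_0k$.
- (iv) (Signal) $\beta\ge c_0/\sqrt k$ and $\sigma_K\ge c_0\beta$.

Part (i) holds, for example, if $k$ is at most polylogarithmic in $n$ and $p\ge n^c$. There is no upper bound on $p$. Part (iii) allows $\tau=0$ when $k\ge9$. In part (iv), $c_0$ may be arbitrarily small, and $\sigma_K\asymp\beta$ is automatic for $K=2$.

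The *standardized vote* of point $i$ is the vector $V_i$ with components

$$
V_{ir}:=\frac{\sum_{j\in N(i)}\phi_r(y_j)}{\sqrt{k\{1+(k-1)\sigma_r^2\}}},\qquad 2\le r\le K.
$$

It is a one-to-one linear function of the label counts in $N(i)$.

### 3.2 Main results

We begin with the eigenvalues.

**Theorem 1.** *Under Assumption 1, for $1\le r\le K+1$,*

$$
\lambda_r=\bar\lambda_r+o_P(\beta),\qquad \bar\lambda_r:=\sqrt{\frac{1+(k-1)\sigma_r^2}{\kappa}}.
$$

The gap $\bar\lambda_K-\bar\lambda_{K+1}$ is of order $\beta$. Thus all $K$ signal eigenvalues separate from the rest of the spectrum, however small $c_0$ is. We next identify their eigenvectors.

**Theorem 2.** *Under Assumption 1, there are random orthogonal matrices $\mathbf O$ such that, in probability,*

$$
\frac1n\sum_i\|\mathbf OZ_i-V_i\|^2\to0,\qquad
\frac1{nk}\sum_i\sum_{j\in N(i)}\big\|\mathbf OZ_j-\sqrt{\kappa/k}\,\phi(y_j)\big\|^2\to0 .
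$$

So a typical *neighbor* is embedded at a location determined by its true label, and a typical *point* is embedded at the vote of the true labels of its neighbors.

To show that the vote exhausts the information in the graph, consider the following *voting experiment*. Draw $a\sim w$, and observe the label counts of $k$ independent draws from row $a$ of $\mathbf Q$. Let $\mathcal R$ be the Bayes error for guessing $a$.

**Theorem 3.** *Assume parts (i) and (ii) of Assumption 1 and $k\beta^2=O(1)$. The joint law of $y_i$ and the label counts in $N(i)$ is within $o(1)$ of the voting experiment in total variation. Let $\mathcal G_i$ be generated by the directed $k$-NN graph and all $(x_j,y_j)$ with $j\ne i$. Then*

$$
\mathbb E\sum_a\big|\mathbb P(y_i=a\mid\mathcal G_i)-P_i^*(a)\big|\to0,\qquad P_i^*(a)\propto w_a\prod_{j\in N(i)}Q_{ay_j}.
$$

*Every clustering computed from the directed $k$-NN graph has expected error at least $\mathcal R-o(1)$.*

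For two balanced classes, the upper and lower bounds meet.

**Corollary 1.** *Let $w=(1/2,1/2)$ and assume parts (i)–(iii) of Assumption 1. Clustering by the signs of $u_2$ has expected error $\mathcal R+o(1)$, where*

$$
\mathcal R=\mathbb P(Y<k/2)+\tfrac12\mathbb P(Y=k/2),\qquad Y\sim\operatorname{Bin}\big(k,(1+e^{-\beta})^{-1}\big).
$$

*This is asymptotically optimal among clusterings computed from the directed $k$-NN graph. It is also the asymptotic error of the leave-one-out $k$-NN classifier, which is given all the other labels. If $k\to\infty$ and $k\beta^2/4\to s$, then $\mathcal R\to\Phi(-\sqrt s)$.*

For means $\pm\mu$ and identity covariance, $k\beta^2/4$ is the quantity in (1). The optimality concerns the graph only. The raw data permit consistent clustering once $\|\mu\|^4\gg\max\{1,p/n\}$ (Ndaoud, 2022), so Corollary 1 also measures what is lost by forming the graph.

## 4 Technical innovations

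We outline the argument informally. Point $i$ ranks point $j$ by a score that is approximately $g_{ij}+h_j$ plus a class effect. Here $g_{ij}$ is an inner product of variance $1$, and the *height* $h_j$ is a function of $\|z_j\|$ of variance $1/2$. The top scores are near $\sqrt{3\log n}$, and height supplies a third of this. Most edges therefore lead to about $n^{2/3}$ points of degree about $n^{1/3}$.

The first difficulty is that the edges and the normalization depend on the whole sample. We condition on the hubs and let every other point choose among the hubs only. These modified lists are independent. Weakly correlated Gaussian extremes are known to resemble independent ones (Berman, 1964), but we need *relative* errors for probabilities as small as $n^{-k}$. We obtain them by applying Slepian's inequality in both directions.

The second difficulty is that rare configurations of low-degree points could create eigenvalues above the signal. We show that the non-hubs span a forest in which each tree has at most nine points that receive an edge from within the tree. Exact Gaussian elimination then bounds the eigenvalues of this forest by $\kappa^{-1/2}=\bar\lambda_{K+1}$. Losing any constant factor here would produce a spurious threshold.

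## 5 Applications

### 5.1 Removing the hubs

For isotropic noise, one can remove the hubs by scaling every point to unit length, that is, by ranking neighbors by cosine similarity. This can destroy all the information in the graph.

**Theorem 4.** *Consider the balanced mixture of $N(\pm\mu,\mathbf I_p)$ with $p\ge n^4$ and $\log n\ll k=n^{o(1)}$. If (1) holds with $s<2/3$, then every clustering computed from the directed cosine $k$-NN graph has expected error tending to $1/2$.*

At $s=0.66$, the cosine graph is thus useless, while spectral clustering on the Euclidean graph of the same data labels about 79% of the points correctly.

### 5.2 Choosing the normalization

The matrices $\mathbf X_\alpha:=\mathbf D^{-\alpha}\mathbf A\mathbf D^{-\alpha}$ have been studied for networks with heterogeneous degrees (Tiomoko Ali and Couillet, 2018). On $k$-NN graphs, only $\alpha=1/2$ avoids localization.

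**Theorem 5.** *Assume parts (i)–(iii) of Assumption 1. Fix $r\ge1$ and $\alpha\ge0$ with $\alpha\ne1/2$. W.h.p., the $r$ leading unit eigenvectors of $\mathbf X_\alpha$ have all but $o(1)$ of their squared norm on $o(n)$ vertices. In particular, they are asymptotically orthogonal to every normalized class indicator.*

## 6 Discussions

For high-dimensional Gaussian mixtures, the eigenvectors of the $k$-NN graph recover the labels of the hubs and then let the hubs vote. The results are asymptotic, and the convergence rates supplied by the proofs are slow. We have not treated unequal covariances, non-Gaussian noise, or $k$ polynomial in $n$. The condition $p\ge n^4$ is used only in Theorem 4, where we expect that it can be weakened.

---

# Supplementary Material

Parts (i) and (ii) of Assumption 1 are in force throughout.

## A The rescaled model

Rescale the data so that $\operatorname{tr}(\boldsymbol\Sigma^2)=1$ and $\|\boldsymbol\Sigma\|=p^{-1/2}$. Put

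$$
L:=\log n,\qquad \ell:=kL,\qquad t:=\sqrt{4L/3},\qquad \theta_{ab}:=\|\mu_a-\mu_b\|^2/2=\beta_{ab}/t .
$$

Let $h(z):=(\operatorname{tr}\boldsymbol\Sigma-\|z\|^2)/2$, $h_j:=h(z_j)$, and $g_{ij}:=\langle z_i,z_j\rangle$. The variables $g_{ij}$ $(i<j)$ and $h_j$ are centered and uncorrelated, with variances $1$ and $1/2$. The score

$$
s_{ij}:=g_{ij}+h_j-\theta_{y_iy_j}-\langle\mu_{y_i}-\mu_{y_j},z_i-z_j\rangle \tag{A.1}
$$

equals $-\|x_i-x_j\|^2/2$ up to a term depending only on $i$. Hence $N(i)$ indexes the $k$ largest scores in row $i$.

Call a deterministic sequence *negligible* if it is $o(\ell^{-C})$ for every $C$. We write $\delta$ for a negligible sequence that may change from line to line. The sequence

$$
\rho:=\exp\Big(-\sqrt{\log\ell\cdot\log\min\{n,p\}}\Big)=n^{-o(1)}
$$

is negligible, and $\rho\gg\ell^C\min\{n,p\}^{-c}$ for all $c,C>0$.

Let $\Psi(u):=n\bar\Phi(\sqrt{2/3}\,u)$, and define $T,T_0$ by $\Psi(T)=k$ and $\Psi(T_0)=\ell^3$. Whenever $|\log\Psi(u)|=o(L)$, we have

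$$
u=(1+o(1))\sqrt{3L},\qquad(\log\Psi)'(u)=-(1+o(1))t. \tag{A.2}
$$

Fix $\eta:=0.318$ and $\omega:=1-(\sqrt3-\eta)^2/2$. Then $\eta^2=0.101124$ and $0.0002<\omega<0.0003$. The *hubs*, the *non-hubs*, and the *typical hubs* are

$$
H:=\{j:h_j\ge\eta\sqrt L\},\qquad U:=[n]\setminus H,\qquad H_0:=\{j:0.57\le h_j/\sqrt L\le0.58\}.
$$

Let $S_i$ be the set of the $k$ hubs other than $i$ that are nearest to $x_i$.

## B Preliminary estimates and the law of a neighbor list

### B.1 Some preliminary estimates

**Lemma 1.** *Let $Y=\xi^T\boldsymbol\Omega\xi-\operatorname{tr}\boldsymbol\Omega+b^T\xi$, where $\xi$ is standard Gaussian and $\boldsymbol\Omega$ is symmetric with $\|\boldsymbol\Omega\|<1/2$. Then $\log\mathbb Ee^Y\le\operatorname{var}(Y)/(2-4\|\boldsymbol\Omega\|)$.*

*In particular, $\mathbb Ee^Y\le n^{o(1)}e^{\operatorname{var}(Y)/2}$ if $Y$ is a combination of boundedly many $g_{ij}$ and $h_j$ with coefficients $O(\sqrt L)$, plus a linear function of the noise with variance $O(L)$.*

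Call a set $H'$ of hubs *regular* if $|H'|\le n^{0.899}$ and the following hold for all $j,j'\in H'$, all classes $a,b$, and all $u\ge T_0$:

$$
h_j\le1.01\sqrt L,\qquad|z_j^T\boldsymbol\Sigma z_{j'}-1_{\{j=j'\}}|\le\rho,\qquad|\langle\mu_a-\mu_b,z_j\rangle|\le\rho, \tag{R1}
$$

$$
\Big|\sum_{j\in H':\,y_j=b}\bar\Phi(u-h_j)-w_b\Psi(u)\Big|\le\rho, \tag{R2}
$$

$$
\sum_{j\in H'}\bar\Phi(T-h_j)(h_j-T/3)^2\le k\sqrt L. \tag{R3}
$$

**Lemma 2.** *W.h.p., (R1) holds for all $j,j'\in[n]$, the sets $H$ and $H\setminus\{i\}$ are regular for all $i$, and $\sum_{j\notin H_0}\bar\Phi(T-h_j)\le\rho$. For fixed $0<b<b'<1$, the number of heights in $[b\sqrt L,b'\sqrt L]$ tends to infinity in probability.*

### B.2 The law of a neighbor list

In this subsection, $H$ denotes any regular set, with its labels and noise vectors held fixed. All estimates are uniform over such sets.

Let $\Psi_a(u):=\sum_bw_b\Psi(u+\theta_{ab})$, with inverse function $T_a$. Let $\gamma$ have the Gamma$(k+1)$ distribution conditioned on $[\sqrt\rho,\ell^2]$. Define probability vectors on $H$ by

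$$
\nu_{a,\gamma}(j)\propto\bar\Phi\big(T_a(\gamma)-h_j+\theta_{ay_j}\big),\qquad\bar\nu:=\sum_aw_a\mathbb E_\gamma\nu_{a,\gamma}.
$$

**Proposition 1.** *Let $x=\mu_a+z$ be a fresh point, and let $S(x)$ be its $k$ nearest hubs. For every $S\subset H$ of size $k$,*

$$
\mathbb P(S(x)=S)=(1+O(\delta))\,k!\;\mathbb E_\gamma\prod_{j\in S}\nu_{a,\gamma}(j).
$$

*With probability at least $1-e^{-\ell^2/4}$, all the scores of $S(x)$ are at least $T_0$.*

Thus the list resembles $k$ independent draws from $\nu_{a,\gamma}$. To simplify this vector, define

$$
\pi(j):=\frac{\bar\Phi(T-h_j)}{\sum_{j'\in H:\,y_{j'}=y_j}\bar\Phi(T-h_{j'})},\qquad\nu^0_a(j):=Q_{ay_j}\pi(j).
$$

**Lemma 3.** *We have $\nu_{a,\gamma}(j)\le n^{-1/5}$ and*

$$
\bar\nu(j)\asymp\pi(j)\asymp\bar\Phi(T-h_j)/k=n^{o(1)}e^{-(T-h_j)^2/2}\ge n^{\omega-1-o(1)}, \tag{A.3}
$$

$$
\mathbb E_\gamma\sum_j\frac{(\nu_{a,\gamma}(j)-\nu_a^0(j))^2}{\nu^0_a(j)}=o(\beta^2+1/k). \tag{A.4}
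$$

### B.3 Decomposition of the graph

For distinct $i,j\in[n]$, write $i\Rightarrow j$ if $g_{ij}+h_j\ge T_0-1$. Apply the last claim of Proposition 1 to $x_i$ and $H\setminus\{i\}$, which are independent. A union bound, (A.1), and Lemma 2 show that w.h.p.

$$
j\in N(i)\cup S_i\quad\text{implies}\quad i\Rightarrow j,\qquad\text{for all }i,j. \tag{A.5}
$$

Let $F$ be the undirected graph on $U$ formed by the arcs $\Rightarrow$ within $U$. Call the heads of these arcs *targets*.

**Lemma 4.** *W.h.p., $F$ is a forest with at most $n^{0.9}$ edges, and each of its components has at most nine targets.*

Let $B$ consist of the points of $U$ that are not isolated in $F$ or that lie in $N(j)$ for some hub $j$. Put $G:=U\setminus B$. By Lemmas 2 and 4, w.h.p. $|B\cup H|\le3n^{0.9}$. Under (A.5), each $i\in G$ occurs in no list and satisfies $N(i)=S_i$ and $D_i=\kappa$.

**Lemma 5.** *W.h.p., every hub $j$ satisfies $|\{i\notin G:i\Rightarrow j\}|\le\delta n\bar\nu(j)$.*

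Let $v:=\nu_{a,\gamma}/\sqrt{\bar\nu}$ entrywise, with $a\sim w$ independent of $\gamma$. Put $\mathbf P:=\mathbb E_{a,\gamma}vv^T$, and let $\mathbf M$ be the $G\times H$ block of $\mathbf X$.

**Proposition 2.** *Assume also part (iii) of Assumption 1. W.h.p., $D_j=(1+O(\delta))nk\bar\nu(j)$ for all hubs $j$, and, in the block order $G,H,B$,*

$$
\mathbf X=\begin{pmatrix}0&\mathbf M&0\\\mathbf M^T&0&0\\0&0&\mathbf X_{BB}\end{pmatrix}+O(\delta),
$$

*where $\kappa\mathbf M^T\mathbf M=\mathbf I+(k-1)\mathbf P+O(\delta)$ and $\lambda_{\max}(\mathbf X_{BB})\le\kappa^{-1/2}$.*

## C Proofs of Theorems 1–5 and Corollary 1

In Sections C.1, C.2, and C.6 we work on the high-probability events of Section B.

### C.1 Proof of Theorem 1

Since $Q_{ab}=q_b+O(\beta)$ and $Q_{ab}\ge cq_b$, we have $\sigma_2\le\min\{C\beta,1-c\}$.

Put $\bar\nu^0(j):=q_{y_j}\pi(j)$ and $e_r(j):=\sqrt{\bar\nu^0(j)}\,\phi_r(y_j)$. The vectors $e_1,\dots,e_K$ are orthonormal because $\pi$ sums to one on each class. Moreover,

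$$
v_a^0:=\nu_a^0/\sqrt{\bar\nu^0}=\sum_r(\mathbf Q\phi_r)(a)\,e_r,\qquad
\operatorname{cov}_{a\sim w}(v^0_a)=\sum_{r=2}^K\sigma_r^2e_re_r^T .
$$

Let $\bar v:=\mathbb Ev=\sqrt{\bar\nu}$. We have $\bar\nu\asymp\bar\nu^0\asymp\nu_a^0\asymp\pi$ and $1/k\le C\beta^2$. By (A.4) and Jensen's inequality, $\sum_j(\bar\nu(j)-\bar\nu^0(j))^2/\pi(j)=o(\beta^2)$. Together with (A.4), this gives

$$
\mathbb E\|v-v_a^0\|^2=o(\beta^2),\qquad\|\bar v-e_1\|=o(\beta). \tag{A.6}
$$

Since $\langle v,\bar v\rangle=1$ identically, $\operatorname{cov}(v)\bar v=0$. The matrix $\operatorname{cov}(v_a^0)$ has trace $O(\beta^2)$, so (A.6) and Cauchy–Schwarz yield

$$
\mathbf P=\bar v\bar v^T+\operatorname{cov}(v),\qquad\operatorname{cov}(v)=\sum_{r=2}^K\sigma_r^2e_re_r^T+o(\beta^2). \tag{A.7}
$$

Thus the $r$th eigenvalue of $\mathbf P$ is $\sigma_r^2+o(\beta^2)$ for $r\le K+1$. By Proposition 2, the $r$th singular value of $\mathbf M$ is $\bar\lambda_r+o(\beta)$. The block $\mathbf X_{BB}$ has no eigenvalue above $\bar\lambda_{K+1}$, so Weyl's inequality completes the proof. ∎

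### C.2 Proof of Theorem 2

For $2\le r\le K$, define $f_r(j):=\sqrt{D_j/(nk)}\,\phi_r(y_j)$ on $H$. By (A.6) and Proposition 2, $f_r=e_r+o(\beta)$ and $\langle f_r,\bar v\rangle=o(\beta)$. Let $\hat f_r$ be the projection of $f_r$ orthogonal to $\bar v$. Then (A.7) gives

$$
\mathbf M^T\mathbf M\hat f_r=\bar\lambda_r^2\hat f_r+o(\beta^2).
$$

Since $\bar\lambda_r\asymp\beta$, the vectors $\tilde u_r:=2^{-1/2}(\mathbf M\hat f_r/\bar\lambda_r,\ \hat f_r,\ 0)$ are orthonormal up to $o(1)$ and satisfy $\mathbf X\tilde u_r=\bar\lambda_r\tilde u_r+o(\beta)$.

By Theorem 1, $\bar\lambda_r$ is at distance at least $c\beta$ from $\lambda_1$ and from $\lambda_{K+1},\dots,\lambda_n$. Expanding $\tilde u_r$ in the eigenbasis of $\mathbf X$ shows that it is within $o(1)$ of the span of $u_2,\dots,u_K$. Hence, for some orthogonal $\mathbf O$,

$$
(u_2,\dots,u_K)\mathbf O^T=(\tilde u_2,\dots,\tilde u_K)+o(1). \tag{A.8}
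$$

As $\|\mathbf M\|\le1$, replacing $\hat f_r$ by $f_r$ changes $\tilde u_r$ by $o(1)$.

For $i\in G$ we have exactly $(\mathbf Mf_r)_i/\bar\lambda_r=V_{ir}/\sqrt n$. This proves the first claim for the sum over $G$. The remaining terms vanish because

$$
\frac1n\sum_{i\notin G}\|Z_i\|^2\le2\sum_{r=2}^K\|u_r|_B\|^2+\frac{C\kappa}{\min_{j\in H}D_j}=o(1),\qquad\frac1n\sum_{i\notin G}\|V_i\|^2\le Ckn^{-0.1}.
$$

In the second claim, point $j$ occurs at most $D_j$ times. The terms with $j\in H$ therefore sum to $o(1)$ by the $H$ block of (A.8). The other terms have $j\in B$. They sum to $o(1)$ because $\|u_r|_B\|=o(1)$ and only $O(n^{0.9})$ arcs end in $B$. ∎

### C.3 Proof of Theorem 3

Condition on all the points other than $i$, and suppose that $H\setminus\{i\}$ is regular. Define an *ideal law* by replacing $S_i$ with $k$ independent draws from $\nu_{y_i}^0$.

By Proposition 1, the law of $S_i$ given $y_i=a$ is within $\delta$ in total variation of an unordered sample from $\mathbb E_\gamma\nu_{a,\gamma}^{\otimes k}$. Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and (A.4) show that this is within $o(\sqrt{1+k\beta^2})=o(1)$ of the ideal law.

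By exchangeability, $\mathbb P(i\in G)\to1$. On this event and (A.5), $N(i)=S_i$ and all other lists are those of the sample without $i$. The graph is then a fixed function of $S_i$ and the other points.

Under the ideal law, the label counts follow the voting experiment, and the posterior of $y_i$ is $P_i^*$ because the factors $\pi(j)$ cancel. Therefore

$$
\mathbb E\big[f\cdot(1_{\{y_i=a\}}-P_i^*(a))\big]=o(1)
$$

uniformly over $\mathcal G_i$-measurable $f$ with $|f|\le1$. Taking $f$ to be the sign of $\mathbb P(y_i=a\mid\mathcal G_i)-P_i^*(a)$ proves the posterior claim.

Finally, given a clustering, choose the permutation of classes that performs best on an independent uniform set of $\lceil\sqrt n\rceil$ indices. Its expected error on the whole sample exceeds that of the best permutation by $o(1)$. For $i$ outside this set, the resulting guess uses only $\mathcal G_i$ and independent randomness. It is wrong with probability at least $\mathbb E[1-\max_aP_i^*(a)]-o(1)=\mathcal R-o(1)$. ∎

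### C.4 Proof of Corollary 1

Code the classes as $\pm1$, so that $\phi_2(b)=b$ and $\sigma_2=\tanh(\beta/2)$. The Bayes rule in the voting experiment is the majority vote. This gives the formula for $\mathcal R$, and the central limit theorem gives its limit. By passing to subsequences, assume that $k\beta^2$ has a limit in $[0,\infty]$.

If the limit is zero, then $\mathcal R\to1/2$, and the claims follow from Theorem 3.

If the limit is infinite, then $\mathcal R\to0$. By Proposition 1 and (A.4), the average label in $S_i$ is $y_i\sigma_2+o_P(\beta)$. Hence $V_i=y_i+o_P(1)$, and Theorem 2 shows that the error tends to zero.

Suppose the limit is positive and finite. The best choice of $\mathbf O$ in Theorem 2 is $\varepsilon:=\operatorname{sgn}\sum_iZ_iV_i$. The guess $\operatorname{sgn}(\varepsilon Z_i)$ does not involve $y_i$ when $i$ occurs in no list. By Theorem 3, its error probability is

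$$
\mathcal R+\mathbb E\big[|P_i^*(1)-P_i^*(-1)|;\ \operatorname{sgn}(\varepsilon Z_i)\ne\operatorname{sgn}V_i\big]+o(1).
$$

The integrand equals $\tanh(\beta|\sum_{j\in N(i)}y_j|/2)\le C|V_i|$. When the signs differ, $|V_i|\le|\varepsilon Z_i-V_i|$. Averaging over $i$, Theorem 2 and bounded convergence give the upper bound $\mathcal R+o(1)$. Theorem 3 gives the lower bound and the error of the $k$-NN classifier. ∎

### C.5 Proof of Theorem 4

Here we use the original scale $\boldsymbol\Sigma=\mathbf I_p$ and labels $\pm1$. We need two published results.

- If $p/n^3\to\infty$, an $n\times n$ Wishart matrix with $p$ degrees of freedom, centered and divided by $\sqrt p$, is within $o(1)$ in total variation of a symmetric matrix $\mathbf W$ with independent $N(0,1+1_{\{i=j\}})$ entries for $i\le j$ (Jiang and Li, 2015; Bubeck et al., 2016).
- Suppose each product $y_iy_j$ of independent uniform signs is observed through an independent channel with output laws $P_\pm$. Then the conditional mutual information of $y_1$ and $y_2$ is at most $\log2$ times the probability that $1$ and $2$ are connected in an Erdős–Rényi graph. Its edge probability is the Kullback–Leibler contraction coefficient of the channel, which is at most $\mathcal H:=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ (Polyanskiy and Wu, 2020).

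Let $\xi_i$ be the coordinate of $x_i$ along $\mu$, and put $\theta:=\|\mu\|^2/\sqrt{p-1}\to0$. The Gram matrix is $\xi\xi^T$ plus an independent Wishart matrix with $p-1$ degrees of freedom. Also,

$$
\mathbb E\big\|\xi\xi^T/\sqrt{p-1}-\theta yy^T\big\|_F^2=O\big(n^2(1+\|\mu\|^2)/p\big)=o(1).
$$

Up to $o(1)$ in total variation, we may therefore replace the Gram matrix by $(p-1)\mathbf I+\sqrt{p-1}\,\mathbf Y$, where $\mathbf Y=\theta yy^T+\mathbf W$. Row $i$ is then ranked by $Y_{ij}(1+Y_{jj}/\sqrt{p-1})^{-1/2}$, which w.h.p. equals $Y_{ij}(1+O(1/n))$ for all $i,j$.

Fix $\epsilon>0$ with $3(1+\epsilon)s/2<1$, and define $u$ by $n\bar\Phi(u)=(1+\epsilon)k$. Since $\theta u\to0$ and $k\gg\log n$, a Chernoff bound shows that w.h.p. every row has at least $k$ off-diagonal entries above $u+n^{-1/2}$. The graph is then determined by the censored entries $Y_{ij}1_{\{Y_{ij}\ge u\}}$ and the diagonal, which is independent of everything else.

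For the censored channel, with $\varphi=\Phi'$,

$$
\mathcal H=4e^{-\theta^2/2}\int_u^\infty\sinh^2(\theta g/2)\varphi(g)\,dg+O(\theta^2\varphi(u)^2)=(1+o(1))\theta^2u^2\bar\Phi(u).
$$

As $u^2\sim2\log n$, we get $n\mathcal H\to3(1+\epsilon)s/2<1$. The random graph is subcritical, so the mutual information tends to zero. Hence the posterior mean of $y_1y_2$ tends to zero in $L^1$. This implies $\mathbb E(n^{-1}\sum_i\hat y_iy_i)^2\to0$ for every clustering $\hat y$. ∎

### C.6 Proof of Theorem 5

By (A.3) and Proposition 2, a hub of height $b\sqrt L$ has degree $n^{1-(\sqrt3-b)^2/2+o(1)}$. In particular, degrees in $H_0$ lie in $[n^{0.32},n^{0.34}]$. Lemma 2 gives $\sum_{j\in H\setminus H_0}D_j=o(n)$. So the set $G_0:=\{i\in G:N(i)\subset H_0\}$ has size $n-o(n)$. Since $\|\mathbf M\|\le1$, the rows of $\mathbf X_\alpha$ indexed by $G_0$ form a matrix of norm at most

$$
\kappa^{1/2-\alpha}\max_{j\in H_0}D_j^{1/2-\alpha}. \tag{A.9}
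$$

Choose a set $J$ of $r$ hubs as follows.

- If $\alpha<1/2$, take $h_j/\sqrt L\in[0.7,0.8]$, so that $D_j\ge n^{0.46}$.
- If $\alpha>1/2$, take $h_j/\sqrt L\in[0.40,0.41]$, so that $D_j\in[n^{0.11},n^{0.13}]$.

Because $\kappa\mathbf M^T\mathbf M\succeq\mathbf I/4$, the $G\times J$ block of $\mathbf X_\alpha$ has $r$ singular values of size at least $\frac12\kappa^{-\alpha}\min_JD_j^{1/2-\alpha}$. The $G\times G$ block is zero. The $J\times J$ block has norm at most $r\max_JD_j^{-2\alpha}$, which is of smaller order.

By interlacing, the $r$th eigenvalue of $\mathbf X_\alpha$ exceeds (A.9) by a factor $n^c$. Restricting the eigenvalue equation to $G_0$ shows that each of the $r$ leading eigenvectors has norm at most $n^{-c}$ there. ∎

## D Proofs of propositions and key lemmas

### D.1 Proof of Proposition 1

Put $m_j:=h_j-\theta_{ay_j}$. By (A.1), the scores $(s_j)_{j\in H}$ of $x$ are jointly Gaussian, with random part $\langle z,z_j-\mu_a+\mu_{y_j}\rangle$. By (R1) and $\|\boldsymbol\Sigma^{1/2}(\mu_a-\mu_b)\|\le Cp^{-1/4}$, their means are $m_j+O(\rho)$ and their covariances are $1_{\{j=j'\}}+O(\rho)$.

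*Step 1: conditioning on the scores in $S$.* The box $\max_{j\in S}|s_j-m_j|\le\ell$ has probability at least $1-e^{-\ell^2/3}$, both under the true law and under $N(m_S,\mathbf I)$. On the box, the two densities have ratio $1+O(k^2\ell^2\rho)$. Given a value of $s_S$ in the box, the other scores have means $m_j+O(\delta)$ and covariances $1_{\{j=j'\}}+O(\delta)$.

Let $u:=\min_Ss_j$, so that $|u-m_j|\le2\ell$ for all hubs. After standardization, the event $S(x)=S$ becomes

$$
\{\zeta_j<c_j\text{ for all }j\in H\setminus S\},\qquad c_j=u-m_j+O(\delta).
$$

Here the $\zeta_j$ are standard normal, with correlations in $[-\epsilon,\epsilon]$ for a negligible $\epsilon$.

*Step 2: two-sided comparison.* Slepian's (1962) inequality states that this probability increases when the correlations increase. Let $\xi_0,\xi_j$ be independent standard normals. For an upper bound, compare $\zeta_j$ with $\sqrt{1-\epsilon}\,\xi_j+\sqrt\epsilon\,\xi_0$. For a lower bound, note that the variables $(\zeta_j+\sqrt\epsilon\,\xi_0)/\sqrt{1+\epsilon}$ are nonnegatively correlated, and compare them with $\xi_j$.

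Discarding the event $|\xi_0|>\ell$, we find that the conditional probability of $S(x)=S$ lies between the two numbers

$$
\prod_{j\in H\setminus S}\Phi(u-m_j\pm\delta)\pm2e^{-\ell^2/2}. \tag{A.10}
$$

Since $\Psi_a\ge w_a\Psi$, (A.2) gives $T_a(\ell^2)\ge T_0+L^{-1/2}$.

Suppose first that $u\ge T_a(\ell^2)$. Each $\bar\Phi(u-m_j\pm\delta)$ is at most $n^{-1/4}$, because $(\sqrt3-1.01)^2/2>1/4$. By (R2) and the bound $|\Psi'|\le\ell^4$ on $[T_0,\infty)$, these terms sum to $\Psi_a(u)+O(\delta)$. So the products in (A.10) equal $(1+O(\delta))e^{-\Psi_a(u)}$.

For $u<T_a(\ell^2)$, monotonicity shows that the products and $e^{-\Psi_a(u)}$ are at most $2e^{-\ell^2}$. In particular, $\mathbb P(S(x)=S,\,u<T_0)\le Ce^{-\ell^2/3}$. Summing over the at most $n^k=e^\ell$ sets $S$ proves the last claim of the proposition.

*Step 3: integration.* Let $u^*:=\min_S(m_j+\xi_j)$. We have shown that

$$
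\mathbb P(S(x)=S)=(1+O(\delta))\,\mathbb Ee^{-\Psi_a(u^*)}+O(e^{-\ell^2/3}).
$$

Writing $e^{-\Psi_a(u^*)}=\int_0^\infty e^{-\gamma}1_{\{\Psi_a(u^*)\le\gamma\}}d\gamma$ gives

$$
\mathbb Ee^{-\Psi_a(u^*)}=\int_0^{\ell^2}e^{-\gamma}\prod_{j\in S}\bar\Phi(T_a(\gamma)-m_j)\,d\gamma+O(e^{-\ell^2}).
$$

The range $\gamma\in[1,2]$ contributes at least $n^{-2k}=e^{-2\ell}$, so the additive errors are relatively negligible. The product increases with $\gamma$, so the range $[0,\sqrt\rho]$ contributes a fraction $O(\sqrt\rho)$. On the remaining range, (R2) gives

$$
\sum_{j\in H}\bar\Phi(T_a(\gamma)-m_j)=(1+O(\sqrt\rho))\gamma. \tag{A.11}
$$

The integrand there is $(1+O(\delta))\gamma^ke^{-\gamma}\prod_S\nu_{a,\gamma}(j)$. Since $\int_{\sqrt\rho}^{\ell^2}\gamma^ke^{-\gamma}d\gamma=(1+O(\delta))k!$, the proposition follows. ∎

### D.2 Proof of Proposition 2

*Step 1: the population matrix.* Condition on $H$ and the hub data. For a fresh point $x$ with label drawn from $w$, define $b(x)\in\mathbb R^H$ by $b(x)_j:=1_{\{j\in S(x)\}}/\sqrt{k\bar\nu(j)}$.

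Sum Proposition 1 over the sets containing one or two given hubs. Given one or two distinct draws from $\nu_{a,\gamma}$, a collision among all $k$ draws has probability at most $k^2n^{-1/5}$. Thus, for $j\ne j'$,

$$
\mathbb P(j\in S(x))=(1+O(\delta))k\bar\nu(j),
$$

$$
\mathbb P(j,j'\in S(x))=(1+O(\delta))k(k-1)\,\mathbb E\,\nu_{a,\gamma}(j)\nu_{a,\gamma}(j').
$$

Since $P_{jj}\le n^{-1/5}$, every entry of $\mathbb Ebb^T$ is $1+O(\delta)$ times the corresponding entry of $\mathbf I+(k-1)\mathbf P$. The latter matrix is entrywise nonnegative and has the positive eigenvector $\sqrt{\bar\nu}$ with eigenvalue $k$, so its norm is $k$. Hence

$$
\mathbb Ebb^T=\mathbf I+(k-1)\mathbf P+O(\delta). \tag{A.12}
$$

*Step 2: sampling.* Conditionally, the points of $U$ are independent copies of $x$ given $h(z)<\eta\sqrt L$. Apply Markov's inequality and Lemma 1 to $Y=(T_0-\mathbb Es_j)(s_j-\mathbb Es_j)+2\eta\sqrt L\,h(z)$. With Proposition 1 and (A.3), this gives

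$$
\mathbb P\big(j\in S(x),\ h(z)\ge\eta\sqrt L\big)\le n^{-\eta^2+o(1)}\bar\nu(j).
$$

Since $bb^T\preceq k\operatorname{diag}(b_j^2)$ and $\mathbb P(h(z)\ge\eta\sqrt L)\le n^{-0.1}$, equation (A.12) also holds under the conditioning.

The matrix Bernstein inequality (Tropp, 2012) implies the following. Consider a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose mean has norm at most $m$. W.h.p., the sum is within $C(\sqrt{mRL}+RL)$ of its mean.

By (A.3), $\|b\|^2/n\le n^{-\omega/2}$. Therefore, w.h.p.,

$$
\frac1n\sum_{i\in U}b(x_i)b(x_i)^T=\mathbf I+(k-1)\mathbf P+O(\delta).
$$

By (A.5), Lemma 5, and $bb^T\preceq k\operatorname{diag}(b_j^2)$, we may replace $U$ by $G$ in this sum. The diagonal then shows that hub $j$ has $(1+O(\delta))nk\bar\nu(j)$ neighbors in $G$. It has at most $k+\delta n\bar\nu(j)$ other neighbors. This proves the claims about $D_j$ and $\mathbf M^T\mathbf M$.

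*Step 3: the discarded edges.* The block decomposition omits only the $B$–$H$ and $H$–$H$ edges. Each hub $j$ meets at most $\delta D_j$ of them. List each such edge once as $(i,j)$ with $j\in H$. For any vector $f$, Cauchy–Schwarz gives

$$
\sum_{(i,j)}|f_if_j|\le\Big(\sum_iD_if_i^2\Big)^{1/2}\Big(\sum_j\delta D_jf_j^2\Big)^{1/2}.
$$

So these edges contribute at most $2\sqrt\delta$ to $\mathbf X$ in norm, which is negligible.

*Step 4: the forest.* By (A.5), the edges of $\mathbf A$ within $U$ form a subforest of $F$. Call $j\in U$ a *receiver* if $j\in N(i)$ for some $i\in U$, and a *source* otherwise. Receivers are targets. A source adjacent to $j\in U$ is not in $N(j)$, so

$$
D_j\ge\kappa+\#\{\text{sources adjacent to }j\}.
$$

Root each nontrivial tree at a receiver, and let $n_j$ count the receivers strictly below $j$. By Lemma 4, $n_j\le8\le\kappa-1$.

Gaussian elimination of $\mathbf D_{UU}-\sqrt\kappa\,\mathbf A_{UU}$ from the leaves has pivots $r_j=D_j-\sum_i\kappa/r_i$, where $i$ runs over the children of $j$. We claim that $r_j\ge\kappa-n_j$. If this holds for a child $i$, then $\kappa/r_i\le\kappa/(\kappa-n_i)\le1+n_i$. Thus

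$$
r_j\ge\kappa+\#\{\text{source children of }j\}-\sum_i(1+n_i)=\kappa-n_j .
$$

All pivots are positive, so $\lambda_{\max}(\mathbf X_{BB})\le\kappa^{-1/2}$. ∎

### D.3 Proof of Lemma 1

Diagonalize $\boldsymbol\Omega$. A coordinate with eigenvalue $\lambda$ and linear coefficient $b$ contributes to $\log\mathbb Ee^Y$ the amount

$$
-\tfrac12\log(1-2\lambda)-\lambda+\frac{b^2}{2(1-2\lambda)}\le\frac{2\lambda^2+b^2}{2-4|\lambda|}.
$$

Summing proves the first claim. In the second, $\|\boldsymbol\Omega\|=O(\sqrt{L/p})=o(1)$ and $\operatorname{var}(Y)=O(L)$. ∎

### D.4 Proof of Lemma 2

Lemma 1 gives $\mathbb P(h_j\ge b\sqrt L)\le n^{-b^2+o(1)}$ for fixed $b>0$, which bounds $|H|$ and $\max_jh_j$. It also shows that a Gaussian quadratic form of variance $O(1/p)$ is within $CL/\sqrt p$ of its mean with probability $1-n^{-3}$. This applies to $z_j^T\boldsymbol\Sigma z_{j'}$ because $\operatorname{tr}(\boldsymbol\Sigma^4)\le1/p$. The variables $\langle\mu_a-\mu_b,z_j\rangle$ are Gaussian with variance $O(p^{-1/2})$. This proves (R1).

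Next we couple the heights with Gaussian variables. Write $z_j=\boldsymbol\Sigma^{1/2}W_1$ for a standard Brownian motion $W$. Itô's formula gives $h_j=-\int_0^1W_s^T\boldsymbol\Sigma\,dW_s$. The quadratic variation $\int_0^1W_s^T\boldsymbol\Sigma^2W_s\,ds$ is a Gaussian quadratic form with mean $1/2$ and variance at most $1/p$.

By the Dambis–Dubins–Schwarz theorem, $h_j$ is a scalar Brownian motion evaluated at this quadratic variation. Let $\tilde h_j$ be its value at time $1/2$. The $\tilde h_j$ are independent $N(0,1/2)$ variables, independent of the labels, and w.h.p.

$$
\max_j|h_j-\tilde h_j|\le CLp^{-1/4}. \tag{A.13}
$$

This proves the last claim of the lemma.

Let $\xi$ be an independent standard normal. Then $n\mathbb P(\xi+\tilde h_j\ge u)=\Psi(u)$. Given $\xi+\tilde h_j=s$, the law of $\tilde h_j$ is $N(s/3,1/3)$. The interval $I:=[0.571\sqrt L,0.579\sqrt L]$ contains $\sqrt{L/3}$ with a margin of order $\sqrt L$. Gaussian tail bounds therefore give

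$$
n\,\mathbb E[\bar\Phi(T_0-1-\tilde h_j);\ \tilde h_j\notin I]\le n^{-c},\qquad
n\,\mathbb E[\bar\Phi(T-\rho-\tilde h_j)\{1+(\tilde h_j-T/3)^2\}]\le Ck .
$$

Markov's inequality and (A.13) now prove (R3) and the bound outside $H_0$. They also show that w.h.p. the indices with $\tilde h_j\notin I$ contribute at most $n^{-c/2}$ to (R2), for all $u\ge T_0$.

The remaining indices are hubs. For $u\ge T_0-1$, consider

$$
\sum_j1_{\{y_j=b,\ \tilde h_j\in I\}}\bar\Phi(u-\tilde h_j).
$$

Its mean is $w_b\Psi(u)+O(n^{-c})$. Its terms are independent and at most $n^{-0.66}$, so its variance is at most $n^{-0.66+o(1)}$. Take a grid of $n^{0.1+o(1)}$ values of $u$ along which $\Psi$ changes in steps of $n^{-0.1}$. Chebyshev's inequality on the grid and monotonicity show that w.h.p. the sum is $w_b\Psi(u)+O(n^{-c})$ uniformly.

By (A.13), replacing $\tilde h_j$ with $h_j$ costs $O(\ell^5p^{-1/4})$ for $u\ge T_0$. Deleting one hub costs at most $n^{-1/4}$. All these errors are $o(\rho)$, which proves (R2). ∎

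### D.5 Proof of Lemma 3

By (A.11), $\nu_{a,\gamma}(j)\le2n^{-1/4}/\sqrt\rho\le n^{-1/5}$.

Put $\Delta:=T_a(\gamma)-T$ and $\Lambda:=\max\{\gamma/k,k/\gamma\}$. Since $\Psi(u+\beta/t)\le\Psi_a(u)\le\Psi(u)$, equation (A.2) gives $t|\Delta|\le1.1\log\Lambda+\beta$. In particular, $\Delta=o(\sqrt L)$ uniformly in $\gamma$.

For $x\ge0$, we have $-(\log\bar\Phi)'(x)=x+O(1)$. The mean value theorem gives

$$
\bar\Phi(T_a(\gamma)-h_j+\theta_{ay_j})=\bar\Phi(T-h_j)\exp\{-t(1+\epsilon_j)(\Delta+\theta_{ay_j})\},
$$

where $\epsilon_j=(T/3-h_j)/t+o(1)$ uniformly. The range $\eta\le h_j/\sqrt L\le1.01$ implies $|\epsilon_j|\le0.4$.

By (R2), $\bar\Phi(T-h_j)=\pi(j)(kw_{y_j}+O(\rho))$. So (R3) gives $\sum_j\pi(j)\epsilon_j^2=o(1)$, and

$$
\nu_{a,\gamma}(j)\propto\nu_a^0(j)e^{\chi_j},\qquad|\chi_j|\le|\epsilon_j|(1.1\log\Lambda+2\beta)+O(\rho).
$$

In particular, $e^{|\chi_j|}\le C\Lambda^{1/2}$, and $\nu_{a,\gamma}/\nu_a^0$ lies in $[c/\Lambda,C\Lambda]$. The sum in (A.4) is the variance of $e^\chi$ under $\nu_a^0$ divided by its squared mean. It is therefore at most

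$$
C\Lambda^2\sum_j\nu_a^0(j)\chi_j^2\le\Lambda^2\{o(1)(\log^2\Lambda+\beta^2)+C\rho^2\}.
$$

For $k\ge2$, the Gamma$(k+1)$ law satisfies $\mathbb E\Lambda^2\le C$ and $\mathbb E\Lambda^2\log^2\Lambda\le C/k$. These bounds survive our conditioning, whose probability tends to one. Averaging over $\gamma$ proves (A.4) and $\bar\nu\asymp\pi$. The last inequality in (A.3) follows from $h_j\ge\eta\sqrt L$. ∎

### D.6 Proof of Lemma 4

Fix a directed graph with $n_0$ vertices, $e$ adjacent pairs, and $m$ vertices of positive in-degree. A pair may carry arcs in both directions. We bound the probability that a given copy of it occurs within $U$.

For a pair with one arc, use $g_{ij}+h_j\ge T_0-1$. For a pair with two arcs, use the average $g_{ij}+(h_i+h_j)/2\ge T_0-1$. Summing gives

$$
\sum_{\text{pairs}}g_{ij}+\sum_{\text{heads}}e_jh_j\ge e(T_0-1),\qquad\text{where }e_j\ge\tfrac12,\quad\sum_je_j=e.
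$$

Put $\zeta:=\sqrt3-\eta$ and

$$
Y:=\sqrt L\Big(\zeta\sum_{\text{pairs}}g_{ij}+2\eta\sum_{\text{heads}}h_j\Big).
$$

Since $\zeta e_j\ge\zeta/2>2\eta$ and $h_j<\eta\sqrt L$ on $U$, the event implies $Y\ge L(e\zeta^2+2m\eta^2-o(1))$. Also $\operatorname{var}(Y)=L(e\zeta^2+2m\eta^2)$. By Lemma 1, the expected number of copies is at most

$$
n^{\,n_0-e+e\omega-m\eta^2+o(1)}. \tag{A.14}
$$

For a single arc, the exponent is $1+\omega-\eta^2<0.9$. This bounds the number of edges.

Every edge of $F$ has a target as an endpoint. In a component with at least ten targets, we can therefore connect ten of them by at most 18 edges. Adding one incoming arc for each gives a connected configuration with $e\le28$, $n_0\le e+1$, and $m\ge10$. There are finitely many types of such configurations, and the exponent in (A.14) is at most $1+28\omega-10\eta^2<0$. So w.h.p. none occurs.

Any cycle then has length at most 18. Its exponent is at most $18\omega-\eta^2<0$, so w.h.p. there are no cycles. ∎

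### D.7 Proof of Lemma 5

Let $R^{(j)}$ be the set $B\cup H$ computed from the sample without point $j$, with the same thresholds. Deleting a hub leaves $F$ unchanged and removes no other point from any remaining list. Thus, for $j\in H$,

$$
(B\cup H)\setminus\{j\}\subset R^{(j)}\cup N(j).
$$

On the events of Lemmas 2 and 4, we also have $|R^{(j)}|\le2n^{0.9}+(k+1)|H|\le3n^{0.9}$.

Fix $j\in[n]$ and condition on all other points. Suppose that they satisfy (R1) and $|R^{(j)}|\le3n^{0.9}$. The variables $(g_{ij})_{i\ne j}$ are then centered Gaussian with covariances $1_{\{i=i'\}}+O(\rho)$.

For an integer $u\in[0,2\sqrt L]$, let $Y_u$ count the $i\in R^{(j)}$ with $g_{ij}\ge u$. For fixed $m$, a tail bound for their sum shows that any $m$ of these variables are all at least $u$ with probability at most $2e^{-mu^2/2}$. Hence

$$
\mathbb EY_u^m\le C_m\big(1+n^{0.9}e^{-u^2/2}\big)^m .
$$

Take $m>4/\omega$. Markov's inequality and a union bound over $j$ and $u$ show that w.h.p.

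$$
Y_u\le n^{\omega/2}\big(1+n^{0.9}e^{-u^2/2}\big)
$$

for all hubs $j$ and all such $u$.

Now choose $u=\lfloor T_0-1-h_j\rfloor$. By (A.3), the number of $i\notin G$ with $i\Rightarrow j$ is at most $k+n^{\omega/2}+n^{0.91}\bar\nu(j)$. Since $n\bar\nu(j)\ge n^{\omega-o(1)}$, this is at most $\delta n\bar\nu(j)$. ∎
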